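# Computing Permanents without Subtraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The trellis algorithm of Kiah, Vardy, and Yao (2021) computes the permanent of an $n\times n$ matrix with $\Theta(n2^n)$ additions, multiplications, and divisions. It never subtracts. The algorithms that broke the $2^n$ barrier in 2026 depend on cancellation, and a theorem of Jerrum and Snir shows that additions and multiplications alone cannot break it. In this work, we show that division can take the place of subtraction.

- **Below $2^n$ without subtraction.** The permanent of an $n\times n$ matrix with positive entries can be computed with $O(1.9845^n)$ additions and multiplications of positive numbers, followed by one division.
- **A general conversion.** Every circuit over $+,-,\times$ for the permanent, with constants $0,1$, size $S$, and depth and formal degree at most $D$, can be converted into a circuit over $+,\times,\div$ of size $S\cdot(nD)^{O(1)}$.

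The first result follows by applying the second to the branching program of Yao, Wang, and Liu (2026). The constant $1.9845$ is theirs; our contribution is the removal of subtraction.

## 1. Introduction

Let $A=(a_{ij})$ be an $n\times n$ matrix, and let $\mathbb S_n$ be the set of permutations of $[n]=\{1,\dots,n\}$. The *permanent* of $A$ is
$$
\operatorname{per}(A)=\sum_{\sigma\in\mathbb S_n}\prod_{i=1}^n a_{i\sigma_i}.
$$
Computing it is #P-hard [17]. The formulas of Ryser [16], Nijenhuis and Wilf [15], and Glynn [7] take $O(n2^n)$ operations, and all three are alternating sums.

Kiah, Vardy, and Yao [11] computed the permanent as a flow on the canonical trellis of $\mathbb S_n$. After dividing each row by its entry in the middle column, they need
$$
n2^{n-1}-\Big\lceil\frac n2\Big\rceil\binom n{\lfloor n/2\rfloor}+n^2-n\ \text{ multiplications and divisions, and }\ (n-2)2^{n-1}+1\ \text{ additions}.\tag{1}
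$$
Besides lowering the operation count, their method is *subtraction-free*: on a positive matrix, every intermediate value is positive.

The operation count has since been reduced. Li [14] obtained time $2^{n-\Omega(\sqrt n)}$ for integer matrices. Curticapean [4] obtained $O^*((2-10^{-40})^n)$ operations over every commutative ring, and Yao, Wang, and Liu [18] lowered this to $O(1.9845^n)$. The last two algorithms evaluate the alternating Binet–Minc formula. As Curticapean points out, cancellation is how they escape the lower bound of Jerrum and Snir [10], by which a circuit over $+$ and $\times$ needs $n(2^{n-1}-1)$ multiplications.

That lower bound does not cover division, which is exponentially powerful for some other polynomials [5]. To our knowledge, however, (1) has remained the best subtraction-free bound for the permanent.

### 1.1 Our contributions: Breaking the $2^n$ barrier without subtraction

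A *subtraction-free circuit* starts from the entries $a_{ij}$ and the constant $1$, and has gates $+,\times,\div$ with two inputs each. It *computes* the permanent if its output equals $\operatorname{per}(A)$ as a rational function. Such a circuit is defined and exact on every matrix with positive entries.

**Theorem 1.** *The $n\times n$ permanent is computed by a subtraction-free circuit with $O(1.9845^n)$ gates, of which only the last is a division.*

Thus some nonzero polynomial $Q$ has the property that both $Q$ and $Q\cdot\operatorname{per}$ have monotone circuits exponentially smaller than every monotone circuit for $\operatorname{per}$. Table 1 compares the known bounds.

| Method | Subtraction | Division | Operations |
|---|---|---|---|
| Ryser, Nijenhuis–Wilf, Glynn | yes | by constants at most | $O(n2^n)$ |
| Curticapean [4] | yes | no | $O^*((2-10^{-40})^n)$ |
| Yao–Wang–Liu [18] | yes | no | $O(1.9845^n)$ |
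| Canonical trellis [11], optimal by [10] | no | no | $\Theta(n2^n)$ |
| Trellis with normalization [11] | no | yes | $\Theta(n2^n)$ |
| **Theorem 1** | **no** | **one** | $O(1.9845^n)$ |

*Table 1. Operations needed for the permanent of a general positive matrix.*

Theorem 1 is an instance of a general conversion. An *$(S,D)$-circuit* starts from the $a_{ij}$ and the constants $0,1$, has at most $S$ two-input gates $+,-,\times$, and has depth and formal degree at most $D$. Here inputs and constants have formal degree $1$, products add formal degrees, and sums and differences take the maximum.

**Theorem 2.** *If the $n\times n$ permanent has an $(S,D)$-circuit, then it has a subtraction-free circuit with $S\cdot(nD)^{O(1)}$ gates.*

Hence every future improvement by circuits of polynomial depth and formal degree carries over to the subtraction-free model. Moreover, a superpolynomial lower bound in that model would rule out $(S,D)$-circuits for the permanent with $S$ and $D$ polynomial in $n$.

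We do not improve the base of the exponent for circuits that may subtract. The polynomial overhead in Theorem 2 is large, so the result is asymptotic. For moderate $n$, Proposition 3 gives a simple way to reduce the multiplications in (1) by a factor of about $n/4$.

### 1.2 Our contributions: Positivity and scaling

A subtraction-free circuit for $g-f$ is, in effect, a proof that $f\le g$. We build such proofs for two facts.

**Positivity.** For entries between $0$ and $1$, we compute $\operatorname{per}(A)+\varepsilon$ at a cost polynomial in $\log(1/\varepsilon)$ (Section 3). The obvious proof that the permanent is nonnegative visits $2^n$ minors. Ours uses the given circuit to select the smallest minor in a Laplace expansion, and recurses on that minor only.

**Scaling.** To remove $\varepsilon$, we scale rows and columns so that the entries are at most $1$ and the permanent is provably at least $2^{-(nD)^{O(1)}}$ (Sections 4 and 5). This uses a version of the Hungarian method [12] that has no branches and handles entries of arbitrary magnitude.

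Several ideas are borrowed. Subtraction-free complexity, and the identity behind rule (C2) below, are discussed by Fomin, Grigoriev, and Koshevoy [5]. Hrubeš [9] showed that $(1+\sum_i x_i)^d+\varepsilon f$ has a small monotone circuit for tiny $\varepsilon$ whenever $f$ has a small circuit; we need the opposite regime, in which the added term is the tiny one. Simulating arithmetic digit by digit inside an algebraic proof follows Alekseev, Grigoriev, Hirsch, and Tzameret [1]. Gray codes are a known way to contain undecided bits [6]. Finally, we use Cook's translation of polynomial-time reasoning into short propositional proofs [2], stated in Appendix A.

## 2. Subtraction-free computation

In this section, we first show what division does on the trellis itself. We then set up the rules used in the rest of the paper. Throughout, $n\ge2$.

### 2.1 Normalizing every section of the trellis

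**Proposition 3.** *The permanent has a subtraction-free circuit with $2^{n+1}+O(n2^{n/2})$ multiplications and divisions and $(n-2)2^{n-1}+1$ additions.*

*Proof.* For $U\subseteq[n]$ with $|U|=j$, the trellis flow is $\mu(U)=\sum_{i\in U}a_{ij}\,\mu(U\setminus\{i\})$, where $\mu(\varnothing)=1$. Put $\alpha(U)=\mu(U)/\prod_{i\in U}a_{ij}$ and, for $j<n$, put $\beta(U)=\mu(U)/\prod_{i\in U}a_{i,j+1}$. Then
$$
\alpha(U)=\sum_{i\in U}\beta(U\setminus\{i\}),\qquad \beta(U)=\alpha(U)\prod_{i\in U}\frac{a_{ij}}{a_{i,j+1}} .
$$
For each $j$, tabulate the last product over the subsets of each half of $[n]$. Each vertex $U$ then costs two multiplications and $|U|-1$ additions. Finally, $\operatorname{per}(A)=\alpha([n])\prod_i a_{in}$. ∎

### 2.2 Certified inequalities

We build one subtraction-free circuit, a few gates at a time. A rational function is *available* if it is zero or has already been computed. A positive rational constant with $\ell$ bits costs $O(\ell)$ gates.

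We write $f\preceq g$ if $g-f$ is available, and $|f|\preceq r$ if both $r+f$ and $r-f$ are available. The functions $f$ and $g$ need not be available themselves. For nonzero available $f_1,\dots,f_r$, let $\operatorname{hm}(f_1,\dots,f_r)=(\sum_s1/f_s)^{-1}$. Each rule below costs a constant number of gates, except that (C3) costs $O(k)$ and (C5) costs $O(r)$.

- **(C1)** The relation $\preceq$ is transitive. Inequalities may be added, and may be multiplied or divided by a nonzero available function. Inequalities between nonzero available functions may be multiplied together and inverted.
- **(C2)** For available $p,q$ we have $pq\preceq p^2+q^2$, because $p^2-pq+q^2=(p^3+q^3)/(p+q)$.
- **(C3)** For nonzero available $f,g$, the relation $f^k\preceq g^k$ gives $f\preceq g$. Divide by $\sum_i f^ig^{k-1-i}$.
- **(C4)** If $|f|\preceq r$ and $|g|\preceq r'$, then $|f\pm g|\preceq r+r'$ and $|fg|\preceq rr'$. For the product, use $2(rr'\pm fg)=(r+f)(r'\pm g)+(r-f)(r'\mp g)$.
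- **(C5)** We have $\operatorname{hm}(f_1,\dots,f_r)\preceq f_s$ for every $s$. If $g+Cf_s$ is available for every $s$, then so is $g+Cr\operatorname{hm}(f_1,\dots,f_r)$. Take the average with weights proportional to $1/f_s$.

Rule (C5) is our substitute for a case distinction.

### 2.3 Bits and noise

A *bit* is a function $b$ such that $b$ and $\bar b=1-b$ are both available. We call $b$ and $\bar b$ *literals*. The *noise* of a family of bits is the sum of $b\bar b$ over the family.

No single threshold gives low noise on all inputs. The following lemma says that one of a few thresholds always does, and it certifies this fact.

**Lemma 4.** *Let $v_1,\dots,v_L,t$ be nonzero and available, with $t\preceq1$. For $s\in[2L]$, let $\nu_s$ be the noise of the bits $v_i/(v_i+t^{2s})$, $i\in[L]$. Then $L^{O(1)}$ gates give*
$$\operatorname{hm}(\nu_1,\dots,\nu_{2L})\preceq3^Lt .$$

*Proof.* Put $x=t^2$ and $b=v_i/(v_i+x^s)$, and let
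$$
q_{is}=\frac{(v_i+x^{s-1})(v_i+x^{s+1})}{(v_i+x^s)^2}=b^2+\bar b^2+(x+1/x)\,b\bar b .
$$
Since $3b^2+3\bar b^2-1=2(b^2-b\bar b+\bar b^2)$, rule (C2) gives $1+b\bar b/x\preceq3q_{is}$. Multiplying over $i$ gives $\nu_s/x\preceq3^L\prod_iq_{is}$. The product over $s$ telescopes:
$$
\prod_{s=1}^{2L}q_{is}=\frac{v_i+1}{v_i+x}\cdot\frac{v_i+x^{2L+1}}{v_i+x^{2L}}\preceq\frac1x .
$$
Therefore $h=\operatorname{hm}(\nu_1,\dots,\nu_{2L})$ satisfies $h^{2L}\preceq\prod_s\nu_s\preceq3^{2L^2}x^L=(3^Lt)^{2L}$. Apply (C3). ∎

We evaluate Boolean circuits on bits as follows. Let a gate compute a function $\phi$ of at most three bits $b_i$. For a Boolean vector $\alpha$, let $b^\alpha$ be the product of the $b_i$ with $\alpha_i=1$ and the $\bar b_i$ with $\alpha_i=0$. The output of the gate is
$$
c=\sum_{\phi(\alpha)=1}b^\alpha,\qquad \bar c=\sum_{\phi(\alpha)=0}b^\alpha .
$$
The product $c\bar c$ has at most $16$ terms, and each is $\preceq b_i\bar b_i$ for some $i$. Hence, if the inputs of a Boolean circuit have noise $\nu$, then
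$$
c\bar c\preceq48^{d}\,\nu\qquad\text{for every gate $c$ at depth $d$.}\tag{2}
$$

From now on, fix an $(S,D)$-circuit for the $n\times n$ permanent. It also computes smaller permanents, by padding with an identity block. For a constant $K\ge1$, put $\Lambda_K=D(2^DK)^D$.

**Lemma 5.** *Let $B,B'$ be square matrices of the same order, at most $n$, all of whose entries satisfy $|b|\preceq K$. Each of the following costs $S\cdot(D\log 2K)^{O(1)}$ gates.*

1. *If $\sigma$ is available and $|\sigma(b_{ij}-b'_{ij})|\preceq r$ for all $i,j$, then $|\sigma(\operatorname{per}B-\operatorname{per}B')|\preceq\Lambda_Kr$.*
2. *If $\sigma$ is a bit and $B''=\sigma B'+\bar\sigma B$, then $|\operatorname{per}B''-\sigma\operatorname{per}B'-\bar\sigma\operatorname{per}B|\preceq4K\Lambda_K\,\sigma\bar\sigma$.*

*Proof.* By induction and (C4), a gate $g$ of depth $d$ and formal degree $k$ satisfies
$$
|g(B)|,\ |g(B')|\preceq(2^dK)^k,\qquad|\sigma(g(B)-g(B'))|\preceq k(2^dK)^kr .
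$$
This proves part 1. For part 2, apply part 1 to $\sigma(B''-B')=\sigma\bar\sigma(B-B')$ and to $\bar\sigma(B''-B)=\sigma\bar\sigma(B'-B)$, and add the results. ∎

## 3. Computing the permanent up to an additive constant

In this section, we prove the following.

**Proposition 6.** *Let $A$ be an $n\times n$ matrix whose entries are bits, and let $\varepsilon>0$ be a rational constant with $\ell$ bits. Then $\operatorname{per}(A)+\varepsilon$ can be made available with $S\cdot(nD\ell)^{O(1)}$ gates.*

We first extract binary digits from the entries, and then treat matrices given by their digits. A *$w$-digit numeral* is a sum $\sum_{k<w}2^kc_k$ in which the $c_k$ are bits.

### 3.1 Extracting digits

**Lemma 7.** *Suppose that $1+u$ and $1-u$ are nonzero and available, and let $0<\zeta\le1/2$ be a power of two. With $O(\log(1/\zeta))$ gates we obtain $p,q$ such that $u=p-q$, the functions $p$, $q$, $1-p-q$ are nonzero and available, and $\operatorname{hm}(p,q)\preceq\zeta$.*

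*Proof.* Start from $p_0=(1+u)/2$ and $q_0=(1-u)/2$. With $h_k=\operatorname{hm}(p_k,q_k)$, set
$$
p_{k+1}=\frac{p_k^2}{p_k+q_k}=p_k-h_k,\qquad q_{k+1}=\frac{q_k^2}{p_k+q_k}=q_k-h_k .
$$
This is Newton's iteration for $|u|$. The difference $p_k-q_k$ stays equal to $u$, and $1-p_k-q_k=2(h_0+\dots+h_{k-1})$. By (C2), $3p_kq_k\preceq(p_k+q_k)^2$. Hence $p_{k+1}q_{k+1}=h_k^2\preceq p_kq_k/3$, and so $h_k^2\preceq3^{-k}$. Stop when $3^{-k}\le\zeta^2$, and apply (C3). ∎

Let $a$ be a bit with $a$ and $\bar a$ nonzero. Put $u_0=2a-1$. For $0\le k<w$, apply Lemma 7 to write $u_k=p_k-q_k$, where $k$ now indexes the digit, and put $u_{k+1}=2(p_k+q_k)-1$. Then $1\pm u_{k+1}$ are again nonzero and available. Let $v_k=p_k/q_k$. None of these functions depends on a threshold.

**Lemma 8.** *Let $\theta$ be a constant with $2^{w+1}\zeta\le\theta\le1$, and put $b_k=v_k/(v_k+\theta)$. A Boolean circuit of size $O(w)$ on $b_0,\dots,b_{w-1}$ gives a $w$-digit numeral $E$ with $|a-2^{-w}E|\preceq2^{1-w}$.*

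*Proof.* Put $s_k=b_k-\bar b_k$, so that $|s_k|\preceq1$. Direct calculation gives
$$
u_k-\tfrac12s_k(1+u_{k+1})=-2(1-\theta)\frac{p_kq_k}{p_k+\theta q_k},
$$
and the last fraction is $\preceq\zeta/\theta$. Substituting repeatedly and using (C4), we obtain
$$
\Big|u_0-\sum_{k<w}2^{-k-1}s_0s_1\cdots s_k\Big|\preceq2^{-w}+4\zeta/\theta .
$$
Define bits by $c_0=b_0$ and $c_k=c_{k-1}b_k+\bar c_{k-1}\bar b_k$. Then $s_0\cdots s_k=2c_k-1$. For $E=\sum_k2^{w-k-1}c_k$, we get $|a-2^{-w}E|\preceq2^{-w}+2\zeta/\theta\preceq2^{1-w}$. ∎

### 3.2 Selecting the smallest minor

**Lemma 9.** *Let $B$ be an $n\times n$ matrix of $w$-digit numerals, whose digits are computed in depth $O(w)$ from bits with noise $\nu$. There is a constant $C=2^{(nDw)^{O(1)}}$, depending only on $n,D,w$, such that $\operatorname{per}(B)+C\nu$ can be made available with $S\cdot(nDw)^{O(1)}$ gates.*

*Proof.* We first note that binary arithmetic is exact on bits. The parity gate $s$ and the majority gate $c$ of three bits satisfy $b_1+b_2+b_3=s+2c$, since both sides are multilinear and agree on Boolean inputs. The AND gate is the product. Hence the schoolbook circuits, with no carry discarded, give numerals exactly equal to the sum and the product of two numerals.

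Represent each gate of the $(S,D)$-circuit as a difference of two numerals. A gate of depth $d$ and formal degree $k$ needs at most $k(w+d)$ digits. So the permanent of a matrix of $w$-digit numerals is exactly a difference of two numerals, computed by a Boolean circuit of size $S\cdot(Dw)^{O(1)}$ and depth $(Dw)^{O(1)}$.

Now let $B_1,B_2$ be two such matrices of the same order. Write $\operatorname{per}B_1-\operatorname{per}B_2=U-V$ with $W$-digit numerals $U,V$. Complementing the digits of $V$ gives the numeral $2^W-1-V$. Adding it to $U$ gives $2^W\sigma+R$, where $\sigma$ is the carry bit and $R$ is a $W$-digit numeral. Therefore
$$
\sigma(U-V)+2^W\sigma\bar\sigma=\sigma(1+R),\qquad
\bar\sigma(V-U)+2^W\sigma\bar\sigma=\bar\sigma(2^W-1-R),
$$
and both right-hand sides are available.

Put $B^*=\sigma B_2+\bar\sigma B_1$. Applying the gate $\sigma y+\bar\sigma x$ digit by digit shows that $B^*$ is again a matrix of $w$-digit numerals. By Lemma 5(2), the differences $\operatorname{per}B_1-\operatorname{per}B^*$ and $\operatorname{per}B_2-\operatorname{per}B^*$ equal $\sigma(U-V)$ and $\bar\sigma(V-U)$, respectively, up to a certified multiple of $\sigma\bar\sigma$. Thus
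$$
\operatorname{per}B^*\preceq\operatorname{per}B_j+C'\sigma\bar\sigma\qquad(j=1,2),\qquad C'=2^{(Dw)^{O(1)}} .
$$

Apply this selection successively to the minors $B_1,\dots,B_n$ of the first row of $B$. The result is one matrix $B^*$ of order $n-1$. Treat $B^*$ in the same way, and continue down to order $1$. There are fewer than $n^2$ selections in all, so the whole Boolean circuit has depth $(nDw)^{O(1)}$. By (2), every selection bit satisfies $\sigma\bar\sigma\preceq2^{(nDw)^{O(1)}}\nu$.

Consequently, $\operatorname{per}B_j-\operatorname{per}B^*+C''\nu$ is available for all $j$, for a constant $C''=2^{(nDw)^{O(1)}}$. By the Laplace expansion, so is
$$
\operatorname{per}B-\Big(\sum_jb_{1j}\Big)\big(\operatorname{per}B^*-C''\nu\big).
$$
We have $0\preceq\sum_jb_{1j}\preceq n2^w$. So if $\operatorname{per}B^*+C^*\nu$ is available, then so is $\operatorname{per}B+n2^w(C^*+C'')\nu$. A permanent of order $1$ is a numeral, and the lemma follows by induction on the order. ∎

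*Proof of Proposition 6.* Replace each entry $a$ by $(1-2\xi)a+\xi$, for a constant $\xi>0$ with $\xi\le1/4$ and $\Lambda_1\xi\le\varepsilon/3$. By Lemma 5(1), this changes the permanent by at most $\varepsilon/3$, in the certified sense. All entries and their complements are now nonzero.

Choose the parameters in the following order, with $t$ and $\zeta$ powers of two.

1. Choose $w$ with $\Lambda_12^{1-w}\le\varepsilon/3$. Put $L=n^2w$, and let $C$ be as in Lemma 9.
2. Choose $t\le1$ with $2LC3^Lt\le\varepsilon/3$.
3. Choose $\zeta$ with $2^{w+1}\zeta\le t^{4L}$.

Compute the $L$ functions $v_k$ belonging to all the entries. For each $s\in[2L]$, apply Lemma 8 with $\theta=t^{2s}$. This gives a matrix $B$ of numerals, computed from bits with noise $\nu_s$.

By Lemma 9, $\operatorname{per}(2^{-w}B)+C\nu_s$ is available. By Lemma 5(1), so is $\operatorname{per}(A)+2\varepsilon/3+C\nu_s$, where $A$ is the original matrix. Rule (C5) replaces $\nu_s$ by $2L\operatorname{hm}(\nu_1,\dots,\nu_{2L})$. Lemma 4 and the choice of $t$ finish the proof. All constants have $(nD\ell)^{O(1)}$ bits. ∎

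## 4. Scaling the matrix

In this section, we construct a scaling circuit of polynomial size and show that the large entries of the scaled matrix contain a perfect matching. Put $N=n^2$.

### 4.1 Cuts

A *graph* is a set $G\subseteq[n]\times[n]$ of edges between rows and columns. A *cut* of $G$ is a pair $(X,Y)$ such that all neighbors of the rows in $X$ lie in the column set $Y$. Its *value* is $(n+1)|Y|+n(n-|X|)$. Let $\operatorname{val}(G)$ be the least value of a cut. Clearly $0\le\operatorname{val}(G)\le N$.

**Lemma 10.**

1. *The minimum cut $(X,Y)$ is unique and can be found in polynomial time.*
2. *If $\operatorname{val}(G)=N$, then $G$ has a perfect matching.*
3. *If $\operatorname{val}(G)<N$, then $X\times\bar Y$ is nonempty. Suppose that $G'$ contains a pair from $X\times\bar Y$ and all edges of $G$ outside $\bar X\times Y$. Then $\operatorname{val}(G')>\operatorname{val}(G)$.*

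Here bars denote complements in $[n]$. The proof is elementary and is deferred to Appendix B.

For $0\le F<N$, fix a Boolean circuit $\mathrm{Cut}_F$ of polynomial size, made of AND gates and negations without constants, that runs this algorithm. It outputs the indicators $x_i$ and $y_j$ of the minimum cut, and a bit $\phi$ that is true exactly when the value of the cut is at most $F$.

### 4.2 The scaling circuit

The circuit uses one constant $\tau=T^{-m^*}$. The polynomial $m^*=m^*(n)$ is fixed in the proof of Lemma 11, and the integer $T\ge2$ is fixed in Section 5. The wiring does not depend on their values.

Start with $A^{(0)}=A/\sum_{ij}a_{ij}$. For $F=0,\dots,N-1$, round $F$ turns $A^{(F)}$ into $A^{(F+1)}$. To describe it, write $a_{ij}$ for the entries of $A^{(F)}$; these satisfy $a_{ij}\preceq1$.

A *candidate* is a pair $\gamma=(e,s)$ with $e\in[n]\times[n]$ and $s\in[2N]$. For each candidate, form the bits
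$$
h_{ij}=\frac{a_{ij}^{Q}}{a_{ij}^{Q}+a_e^{2s}},\qquad Q=4N+1,
$$
and let $\nu_\gamma$ be their noise. Evaluate $\mathrm{Cut}_F$ on these bits to obtain $x^\gamma_i,y^\gamma_j,\phi^\gamma$. Then compute
$$
\rho_\gamma=a_e+\nu_\gamma+\bar\phi^\gamma+\sum_{i,j}x_i^\gamma\,\bar y_j^\gamma\,a_{ij},\qquad
c_j=\operatorname{hm}_\gamma\big(\rho_\gamma+\bar y_j^\gamma\big),
$$
$$
r_i=\sum_ja_{ij}c_j,\qquad d_{ij}=\frac{a_{ij}c_j}{r_i},\qquad a^{(F+1)}_{ij}=\frac{d_{ij}}{d_{ij}+\tau}.
$$
The effect is to shrink the columns of the minimum cut until a new entry becomes large. Note that $c_j\preceq2N+3$ and $d_{ij}/2\preceq a^{(F+1)}_{ij}\preceq d_{ij}/\tau$.

Apply all the factors $c_j/r_i$ of the $N$ rounds to $A^{(0)}$, and multiply by $2^{-N}$. Call the result $\hat A$. By induction on the rounds,
$$
\hat a_{ij}\preceq a^{(N)}_{ij}\preceq1,\qquad a^{(N)}_{ij}\preceq(2/\tau)^N\hat a_{ij}.\tag{3}
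$$
Since $\hat A$ is a row and column scaling of the input matrix, $\operatorname{per}(A)=U\operatorname{per}(\hat A)$ for an available function $U$.

### 4.3 Comparisons as Boolean variables

We need more than the correctness of this circuit: we need a proof of correctness that can be turned into gates. So we argue from a short list of Boolean axioms.

With a nonzero available function $u$ we associate a Boolean variable $\langle u\rangle$, to be read as "$u$ is not tiny." We allow as an *axiom* a clause
$$
\langle u_1\rangle\wedge\dots\wedge\langle u_p\rangle\ \to\ \langle v_1\rangle\vee\dots\vee\langle v_q\rangle\qquad(0\le p\le2,\ 1\le q\le2),
$$
provided that
$$
Tu_1\cdots u_p\preceq3^N(v_1+\dots+v_q).\tag{4}
$$
Write $f\le_mg$ for the variable $\langle T^mg/f\rangle$, and call $m$ its *index*. The following clauses satisfy (4); for (c), use (C2).

- **(a)** $f\le_1g$, whenever $f\preceq3^Ng$.
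- **(b)** If $f\le_mg$ and $f'\le_{m'}g'$, then $ff'\le_{m+m'+1}gg'$.
- **(c)** $f\le_1g$ or $g\le_1f$.
- **(d)** $f+g\le_1f$ or $f+g\le_1g$.
- **(e)** If $f\le_mg$, then $f'\le_{m'}g'$, whenever $T^{m+1}g/f\preceq T^{m'}g'/f'$.

We use only the instances that occur in the proof below, for some outcome of its case distinctions. They involve polynomially many functions and polynomially bounded indices. The resulting set of clauses does not depend on $T$.

Write $f\lesssim g$ if $f\le_mg$ with $m$ bounded by a polynomial in $n$. By (b) and (e), such relations can be chained, multiplied, and inverted, with the indices adding up. By (d), a sum is $\lesssim$ one of its terms, and so one of $f_1,\dots,f_r$ is $\lesssim\operatorname{hm}(f_1,\dots,f_r)$. By (c) and a linear scan, a nonempty family has a member $f^*$ with $f\lesssim f^*$ for all members $f$.

For any truth assignment, let $G_F=\{(i,j):1\le_4a^{(F)}_{ij}\}$.

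**Lemma 11.** *For a suitable polynomial $m^*$, every truth assignment that satisfies the axioms has $\operatorname{val}(G_F)\ge F$ for $0\le F\le N$. In particular, $G_N$ has a perfect matching.*

*Proof.* We use induction on $F$; the case $F=0$ is trivial. Consider round $F$, and write $G=G_F$.

Call $f$ *small* if $1\le_{m_0}f$ is false. This is used in two ways. If $f$ is small, we exclude a relation $1\lesssim f$. If it is not, we obtain $1\lesssim f$ with index $m_0$. Every relation excluded in the first way is derived below without using the second. Its index is therefore bounded independently of $m_0$, and we take $m_0$ to be a polynomial larger than all such indices.

*Step 1: the circuit $\mathrm{Cut}_F$.* For a candidate $\gamma$, let $H_\gamma=\{(i,j):1\le_1h_{ij}\}$. Running $\mathrm{Cut}_F$ on the graph $H_\gamma$ makes each of its literals true or false. We claim that
$$
\text{every false literal is}\ \lesssim\nu_\gamma.\tag{5}
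$$
At an input, (d) shows that the true literal is $\gtrsim1$, and $h\bar h\preceq\nu_\gamma$ gives the claim. At a gate $z=xy$, use $\bar z\preceq\bar x+\bar y$ if $z$ is true, and $z\preceq x$ or $z\preceq y$ if it is false. Each gate adds a constant to the index.

Next, suppose that $f$ is small, $a_e\lesssim f$, and $\nu_\gamma\lesssim f$. Then
$$
G\subseteq H_\gamma,\quad\text{and every true literal is}\ \gtrsim1.\tag{6}
$$
Indeed, for $(i,j)\in G$ we have $1\lesssim a_{ij}^Q$ and $\bar h_{ij}a_{ij}^Q\preceq a_e$. Hence $\bar h_{ij}\lesssim f$, which excludes $1\le_1\bar h_{ij}$. So $(i,j)\in H_\gamma$ by (d). The second statement follows from (5) and (d) in the same way.

*Step 2: active candidates.* Call $\gamma$ *active* if $\rho_\gamma$ is small. Then (6) applies with $f=\rho_\gamma$. The literal $\bar\phi^\gamma\preceq\rho_\gamma$ cannot be true. So $\mathrm{Cut}_F$ outputs a cut of $H_\gamma\supseteq G$ of value at most $F$. Since $\operatorname{val}(G)\ge F$, this is the unique minimum cut of $G$, and $\operatorname{val}(G)=F$.

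Suppose first that $\operatorname{val}(G)>F$. Then no candidate is active, so $1\lesssim c_j$ for all $j$. Also $r_i\lesssim1$. Hence $1\lesssim d_{ij}$ for every edge of $G$, and we go directly to Step 4.

*Step 3: the case $\operatorname{val}(G)=F$.* Let $(X,Y)$ be the minimum cut. Choose $e^*\in X\times\bar Y$ such that $\lambda=a_{e^*}$ satisfies $a_{ij}\lesssim\lambda$ throughout $X\times\bar Y$. We show that
$$
\lambda\lesssim c_j\ \text{ for all } j,\qquad 1\lesssim c_j\ \text{ for } j\notin Y,\qquad c_j\lesssim\lambda\ \text{ for } j\in Y.\tag{7}
$$

An inactive candidate has $1\lesssim\rho_\gamma$. An active candidate outputs $(X,Y)$. By (6), it has $1\lesssim\bar y_j^\gamma$ for $j\notin Y$, and the term of $\rho_\gamma$ indexed by $e^*$ is $\gtrsim\lambda$. This gives the first two relations.

If $\lambda$ is not small, the third relation follows from $c_j\preceq2N+3$. So let $\lambda$ be small. Lemma 4, with $t=\lambda$, gives an $s$ such that $\gamma=(e^*,s)$ has $\nu_\gamma\lesssim\lambda$. For $(i,j)\in X\times\bar Y$,
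$$
h_{ij}\preceq a_{ij}^Q/\lambda^{2s}\lesssim\lambda^{Q-2s}\preceq\lambda,
$$
so $(i,j)\notin H_\gamma$. Thus $(X,Y)$ is a cut of $H_\gamma$. By (6) with $f=\lambda$, we also have $G\subseteq H_\gamma$. Hence $\mathrm{Cut}_F$ outputs $(X,Y)$, and $\phi^\gamma$ is true.

By (5), $\bar\phi^\gamma\lesssim\lambda$, and $\bar y_j^\gamma\lesssim\lambda$ for $j\in Y$. Each term $x_i^\gamma\bar y_j^\gamma a_{ij}$ either contains a false literal or has $(i,j)\in X\times\bar Y$, so it too is $\lesssim\lambda$. Therefore $c_j\preceq\rho_\gamma+\bar y_j^\gamma\lesssim\lambda$ for $j\in Y$. This proves (7).

It follows that $r_i\lesssim\lambda$ for $i\in X$, while $r_i\lesssim1$ for all $i$. Together with (7), this gives $1\lesssim d_{ij}$ for the pair $e^*$ and for every edge $(i,j)$ of $G$ with $i\in X$ or $j\notin Y$.

*Step 4: the next graph.* Let $m^*$ be a polynomial exceeding the indices of the relations $1\lesssim d_{ij}$ just obtained. These indices do not depend on $\tau$, and they are bounded uniformly over the rounds. For each such pair, (e) gives $\tau\le_1d_{ij}$. Then (d), (b), and (e) give $1\le_4d_{ij}/(d_{ij}+\tau)$, so the pair lies in $G_{F+1}$.

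If $\operatorname{val}(G)>F$, this shows that $G\subseteq G_{F+1}$. Otherwise Lemma 10(3) applies. In both cases $\operatorname{val}(G_{F+1})\ge F+1$. ∎

### 4.4 From the proof to a certificate

Let $L$ be the number of Boolean variables, and let $g_{ij}$ denote the variable $1\le_4a^{(N)}_{ij}$.

Every permutation matrix arises from the identity by one fixed sequence of $\binom n2$ *conditional swaps* of columns, as in selection sort. A conditional swap with bit $\sigma$ replaces $M$ by $\sigma M'+\bar\sigma M$, where $M'$ is $M$ with two specified columns exchanged. Fix a Boolean circuit that reads the $g_{ij}$, finds a perfect matching, computes its swap bits, and applies these swaps to the identity to produce a matrix $M=(M_{ij})$.

**Lemma 12.** *Let $0<\theta\le1$ be a constant. Substitute the bit $u/(u+\theta)$ for each variable $\langle u\rangle$, and let $\nu$ be the noise of these bits. Then $n^{O(1)}$ gates give*
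$$
M_{ij}\,\bar g_{ij}\preceq2^{n^{O(1)}}\Big(\nu+\frac{2\cdot3^N}{\theta^2T}\Big)\qquad\text{for all } i,j,
$$
*apart from the gates needed to form the constants. The exponents do not depend on $\theta$ or $T$.*

In words, Lemma 11 remains true for bits, up to their noise. The proof is given in Appendix A.

## 5. Proofs of the main theorems

*Proof of Theorem 2.* Let $t\le1$ be a positive constant. For each $s\in[2L]$, apply Lemma 12 with $\theta=t^{2s}$, and call the noise $\nu_s$. Put
$$
\xi=2\cdot3^Nt^{-8L}/T,\qquad z_{ij}=M_{ij}\,g_{ij},\qquad Z=(z_{ij}).
$$

A column exchange preserves the permanent. By Lemma 5(2) and (2), the permanent of $M$ therefore differs from $1$ by at most a certified multiple of $\nu_s$. By Lemma 12 and Lemma 5(1), the permanent of $Z$ is close to that of $M$. Together,
$$
|\operatorname{per}Z-1|\preceq C(\nu_s+\xi),\qquad C=2^{(nD)^{O(1)}},\tag{8}
$$
where $C$ does not depend on $t$ or $T$.

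We now fix the constants. First choose $t$ with $2L\,3^Lt\le1/(4C)$. Then choose $T$ with $\xi\le1/(4C)$. Finally, put
$$
\delta=t^{4L}\,T^{-4}\,(\tau/2)^N,\qquad\varepsilon=\delta^n/(2n).
$$
All of these can be taken to have $(nD)^{O(1)}$ bits.

We have $z_{ij}\preceq g_{ij}\preceq T^4a^{(N)}_{ij}/\theta$. By (3), it follows that $\delta z_{ij}\preceq\hat a_{ij}\preceq1$. Let $B_i$ be the matrix that takes its first $i-1$ rows from $\delta Z$, its $i$-th row from $\hat A-\delta Z$, and its remaining rows from $\hat A$. The entries of $B_i$ are bits, and multilinearity in the rows gives
$$
\operatorname{per}\hat A=\delta^n\operatorname{per}Z+\sum_{i=1}^n\operatorname{per}B_i .
$$
By Proposition 6, each $\operatorname{per}B_i+\varepsilon$ can be made available. Combining this with (8), we make available
$$
\operatorname{per}\hat A+n\varepsilon-\tfrac34\delta^n+\delta^nC\nu_s\qquad\text{for every } s\in[2L].
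$$

By (C5), we may replace $\nu_s$ by $2L\operatorname{hm}(\nu_1,\dots,\nu_{2L})$. By Lemma 4, this quantity is $\preceq1/(4C)$. Hence
$$
\operatorname{per}\hat A+n\varepsilon-\tfrac12\delta^n=\operatorname{per}\hat A
$$
is available, and so is $\operatorname{per}(A)=U\operatorname{per}(\hat A)$.

We used Proposition 6 and Lemma 5 polynomially many times, and everything else has size $(nD)^{O(1)}$. The total is $S\cdot(nD)^{O(1)}$ gates. ∎

*Proof of Theorem 1.* Yao, Wang, and Liu [18, Theorem 1] construct an algebraic branching program for the permanent with edge labels $0,\pm1,a_{ij}$ and size $2^{0.988737n}n^{O(1)}$. Its paths have $O(n\log n)$ edges: by [18, Section 6], a path consists of at most $2n$ transitions of at most two edges each, followed by $O(n\log n)$ edges for an integer weight.

Summing the incoming edges of each vertex along a balanced tree gives an $(S,D)$-circuit with $S=2^{0.988737n}n^{O(1)}$ and $D=O(n^2\log n)$. Since $2^{0.988737}<1.9845$, Theorem 2 gives a subtraction-free circuit with $O(1.9845^n)$ gates.

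Finally, store the value of each gate as a numerator and a denominator. Each gate then costs at most four additions and multiplications, and one division at the end gives the permanent. ∎

**Remark 1.** Some step like Section 4 is unavoidable. Replacing $+,\times,\div$ by $\max,+,-$ turns any subtraction-free circuit for the permanent into a branch-free circuit for the assignment problem. Hertrich and Sering [8] study circuits of this kind for other optimization problems.

## Appendix A. Short proofs give certificates

We regard a clause as a multiset of literals. An *extended resolution derivation* starts from given clauses. In one step it may resolve two clauses, merge a repeated literal, add a literal, or introduce a gate of at most three inputs. A gate comes with one defining clause for each input pattern $\alpha$, stating that this pattern forces the output $\phi(\alpha)$.

When the variables are bits, the *weight* $W(K)$ of a clause $K$ is the product of the complements of its literals.

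**Lemma 13.** *Suppose that the noise of the variables and the weight of every given clause are $\preceq\eta$. If $K$ has a derivation of size $k$, then $k^{O(1)}$ gates give $W(K)\preceq2^{O(k)}\eta$.*

*Proof.* By (2), every literal $l$ in the derivation satisfies $l\bar l\preceq48^k\eta$. A defining clause with output literal $l$ has weight $b^\alpha\bar l\preceq l\bar l$, because $b^\alpha$ is one of the terms of $l$. Adding a literal does not increase the weight. Since $\bar l=\bar l^2+l\bar l$, merging a repeated literal increases the weight by at most $l\bar l$. For resolution,
$$
W(K_1\vee K_2)=W(K_1)W(K_2)(\bar x+x)\preceq W(K_1\vee x)+W(K_2\vee\bar x).
$$
The bound follows by induction along the derivation. ∎

We use two published facts about the theory PV, which formalizes reasoning with polynomial-time functions and induction on polynomial-time predicates.

**Fact 1** (Cook [2]; see also [3]). If PV proves that a polynomial-time predicate holds for all inputs, then the propositional statement of this for inputs of length $k$ has an extended resolution proof of size $k^{O(1)}$.

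**Fact 2** (Lê and Cook [13]). PV proves the correctness of the augmenting-path algorithm for bipartite matching.

We use Fact 2 in its usual form: the algorithm returns a matching together with a vertex cover of the same size, read off from the last, unsuccessful search.

*Proof of Lemma 12.* Consider the statement: every assignment that satisfies the axioms also satisfies $M_{ij}\to g_{ij}$ for all $i,j$. Its matrix is a polynomial-time predicate of the assignment. The proofs of Lemmas 10 and 11 establish it in PV, as we now check.

- The objects used are $G_F$, $H_\gamma$, the gate values of $\mathrm{Cut}_F$, the minimum cuts, the pair $e^*$, the number $s$, and the final matching. Each is a polynomial-time function of the assignment.
- The inductions run over rounds, gates, terms of a sum, factors of a power, steps of a scan, and swaps. Each induction hypothesis is a polynomial-time predicate. In particular, $\operatorname{val}(G_F)\ge F$ refers to the value returned by the algorithm.
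- The only further ingredients are Fact 2 and the counting of explicit sets in Appendix B.

By Fact 1, the clauses $\bar M_{ij}\vee g_{ij}$ have extended resolution derivations of size $n^{O(1)}$ from the axioms and the defining clauses of the circuit for $M$. These derivations do not depend on $T$ or $\theta$.

It remains to bound the weight of an axiom. After the substitution, $\langle u\rangle\preceq u/\theta$ and $v\,\overline{\langle v\rangle}\preceq1$. By (4),
$$
\prod_i\langle u_i\rangle\prod_j\overline{\langle v_j\rangle}\ \preceq\ \frac{3^N}{\theta^2T}\Big(\sum_jv_j\Big)\prod_j\overline{\langle v_j\rangle}\ \preceq\ \frac{2\cdot3^N}{\theta^2T}.
$$
Now apply Lemma 13 to the clause $\bar M_{ij}\vee g_{ij}$, whose weight is $M_{ij}\bar g_{ij}$. ∎

## Appendix B. Minimum cuts

*Proof of Lemma 10.* Replace each row by $n$ copies and each column by $n+1$ copies, joining all copies of adjacent vertices. A cut $(X,Y)$ gives a vertex cover, namely all copies of $\bar X$ and of $Y$, whose size is the value of the cut. Conversely, given a vertex cover, let $X$ be the set of rows with an uncovered copy, and let $Y$ be the set of their neighbors. This is a cut whose value is at most the size of the cover. So the augmenting-path algorithm finds a minimum cut.

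If $(X,Y)$ and $(X',Y')$ are cuts, then so are
$$
(X\cap X',\,Y\cap Y')\qquad\text{and}\qquad(X\cup X',\,Y\cup Y'),\tag{9}
$$
and the sum of the two values is unchanged. If the given cuts are minimum, then both cuts in (9) are minimum. Their sizes then differ by amounts satisfying $(n+1)\Delta_Y=n\Delta_X$, with $0\le\Delta_X\le n$. This forces $\Delta_X=\Delta_Y=0$, and proves part 1.

For part 2, suppose that the augmenting-path algorithm finds no perfect matching in $G$. It then gives a cut with $|Y|\le|X|-1$. The value of this cut is at most $N+|X|-n-1<N$.

For part 3, a cut of value less than $N$ has $|Y|<|X|$, so $X\times\bar Y$ is nonempty. Suppose that $G'$ has a cut $(X',Y')$ of value at most $\operatorname{val}(G)$. The only edges of $G$ that may be missing from $G'$ lie in $\bar X\times Y$, so both pairs in (9) are still cuts of $G$. Their values sum to at most $2\operatorname{val}(G)$. By part 1, both equal $(X,Y)$, and hence $(X',Y')=(X,Y)$. This is impossible, because $G'$ has an edge in $X\times\bar Y$. ∎
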